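# Optimal measurement designs for compressive tomography of states of growing rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy must be lost when a state of known rank $r$ on $\mathbb C^d$ is estimated with a limited number of non-adaptive, single-copy measurement settings. The error is the large-sample mean square Frobenius error given by the inverse Fisher information, and the results hold as $r\to\infty$. Let $N$ be the number of copies and $D=2rd-r^2-1$ the number of parameters. For every measurement with $M\le d^2$ outcomes, where $D/M$ stays below a constant smaller than one, the error at most states with equal non-zero eigenvalues is at least
$$
(1-o(1))\,\frac DN\,\frac{(1-r/d)^2}{1-D/M}.
$$
In prime power dimensions, and for $M=kd$ with $k$ of order $r$, we construct a random design of $k$ bases that attains this value with high probability at each fixed rank-$r$ state, whatever its spectrum. All but an arbitrarily small fraction of these bases are mutually unbiased. For independent uniformly random bases the worst-case error is given by the same formula without the factor $(1-r/d)^2$. In this regime, random bases are therefore optimal among all non-adaptive measurements with as many outcomes if and only if $r=o(d)$.

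## 1. Introduction

Quantum state tomography is a standard way of checking what an experiment has prepared [1]. Its cost is measured both by the number of copies of the state and by the number of measurement settings. Compressed sensing shows that few settings suffice when the state has low rank [2]. For random orthonormal bases, recovery guarantees were obtained in [3, 4].

Acharya, Kypraios and Guţă [5], and then Acharya and Guţă [6], asked what this saving costs in accuracy when the number of copies $N$ is held fixed. For large $N$, the mean square error (MSE) of an efficient estimator is
$$
\mathbb E\|\hat\rho-\rho\|_2^2=\frac1N\operatorname{Tr}\big(I(\rho|\mathcal S)^{-1}G\big)+o(N^{-1}), \tag{1}
$$
where $I(\rho|\mathcal S)$ is the Fisher information of the design $\mathcal S$ and $G$ is the matrix of the Frobenius norm. It is proved in [6] that $O(r\log d)$ random bases give an MSE of order $rd/N$ at any fixed rank-$r$ state. For states with equal non-zero eigenvalues, $O(\varepsilon^{-2}r\log d)$ bases come within a factor $1+\varepsilon$ of the MSE obtained with all bases.

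Later work has produced shallow circuits that use few settings and a near-optimal number of copies [7]. For pure states, a constant number of bases retains a constant fraction of the quantum Fisher information [8, 9]. Xiao, Yang and Zhu [8] also show that, among mixtures of a given number of bases, mutually unbiased bases (MUBs) minimise a measure of anisotropy of the pure-state Fisher information.

Less is known about the smallest MSE that an arbitrary design can reach. Lower bounds on the number of copies [10] do not take the number of settings into account. Topological lower bounds on the number of outcomes [11] concern identifiability. The classical optimality theorems for MUBs and 2-designs [12–14] concern informationally complete measurements.

In this paper we solve the optimal design problem for (1) among non-adaptive measurements, in the limit of growing rank. Write $\alpha$ for the limit of $D/d^2$, and $\beta$ for the limit of $D/M$, where $M\le d^2$ is the number of outcomes. For $0<\beta<1$, the least achievable worst-case MSE is asymptotically
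$$
\frac DN\cdot\frac{1-\alpha}{1-\beta}. \tag{2}
$$
Theorem 1 gives the lower bound for every measurement. Theorem 2 attains it in prime power dimensions with a design made almost entirely of MUBs, and a variant with general measurements works in every dimension. Theorem 3 shows that independent random bases have the constant $1/(1-\beta)$. As in [6], the upper bounds hold with high probability for each fixed state.

When $1\ll r\ll d$, random bases are thus optimal, and about $2r(1+1/\varepsilon)$ bases are necessary and sufficient for an MSE of $(1+\varepsilon)D/N$. When $r$ is proportional to $d$, random bases need $(1-r/d)^{-2}$ times as many copies as the best design.

The main step is the lower bound. It is related to Mourtada's leave-one-out bound for least squares [15], and to the extremal properties of the MANOVA law observed for frames by Haikin, Zamir and Gavish [16]. Those settings involve independent observations or random subsets of a frame. Here the design is fixed and arbitrary, and we leave out eigenvectors of the state instead.

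## 2. Quantum tomography with a limited number of outcomes

Let $\mathbb H$ be the real space of traceless Hermitian $d\times d$ matrices, with inner product $\langle H,K\rangle=\operatorname{Tr}(HK)$. Let $\rho$ be a state of rank $r$ with support projection $\Pi$. The tangent space at $\rho$ to the manifold of rank-$r$ states is
$$
T=\{H\in\mathbb H:\ \Pi^\perp H\Pi^\perp=0\},\qquad \dim T=D=2rd-r^2-1 .
$$
We write $\Theta$ for the orthogonal projection of the Hermitian matrices onto $T$. For an operator $K$ on $\mathbb H$, we write $K_W$ for its compression to a subspace $W$.

A measurement $\mathcal M$ is a finite family of non-zero positive matrices $E_o$ that sum to the identity. Its outcome probabilities are $p_o=\operatorname{Tr}(\rho E_o)$. Its Fisher information is the operator on $T$ defined by
$$
\langle H,I(\rho|\mathcal M)H\rangle=\sum_{o:\,p_o>0}\frac{[\operatorname{Tr}(HE_o)]^2}{p_o}.
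$$
Suppose that a design $\mathcal S$ has $k$ bases $(u_{so})_{o\le d}$ and assigns a fraction $w_s$ of the copies to basis $s$. Its information per copy is that of the measurement with the $kd$ outcomes $w_su_{so}u_{so}^*$. Our lower bound therefore covers every allocation of copies. Our constructions use $w_s=1/k$.

In orthonormal coordinates on $T$, the matrix $G$ is the identity. The error per parameter is thus
$$
R(\rho|\mathcal M)=\frac1D\operatorname{Tr}I(\rho|\mathcal M)^{-1},
$$
with $R=\infty$ if the information is singular. By the local asymptotic minimax theorem [17], no estimator improves on $DR/N$ uniformly near $\rho$ as $N\to\infty$. From now on we study $R$.

We compare the Fisher information with the *frame operator* $F$ on $\mathbb H$, which does not depend on the state:
$$
\langle H,FH\rangle=\sum_o\frac{d}{t_o}[\operatorname{Tr}(HE_o)]^2,\qquad t_o=\operatorname{Tr}E_o .
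$$
Since $\operatorname{Tr}E_o^2\le t_o^2$ and $\sum_ot_o=d$, a measurement with at most $M$ outcomes satisfies
$$
\operatorname{rank}F\le\min(M,d^2),\qquad \operatorname{Tr}F\le d^2. \tag{3}
$$
For $k$ equally weighted bases, $F=\frac dk\sum_sP_s$, where $P_s$ projects onto the elements of $\mathbb H$ that are diagonal in basis $s$. For $\eta\ge0$ we put
$$
Z_\eta(F)=\frac1D\operatorname{Tr}(F_T+\eta)^{-1}.
$$

All limits are taken along sequences $(d,r,M)$ such that
$$
r\to\infty,\qquad \frac D{d^2}\to\alpha,\qquad \frac{D}{\min(M,d^2)}\to\beta<1 . \tag{4}
$$
Then $\alpha\le\beta$ and $1-\alpha=\lim(1-r/d)^2$. The rank may grow arbitrarily slowly with $d$. We write $o_P(1)$ for a term that tends to zero in probability, and "uniform" refers to unitarily invariant distributions.

## 3. A lower bound for the MSE

**Theorem 1.** *Assume (4), and let $\Pi$ be a uniform projection of rank $r$. For every $\varepsilon>0$,*
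$$
\sup_{\mathcal M}\ \mathbb P\left[R(\Pi/r\,|\,\mathcal M)\le\frac{1-\alpha}{1-\beta}-\varepsilon\right]\longrightarrow0,
$$
*where the supremum is over all measurements with at most $M$ outcomes.*

Randomising the design does not help. By Fubini's theorem, for every random design there is a fixed state $\Pi/r$ at which the same probability, now taken over the design, tends to zero.

The theorem rests on the following inequality. It holds in finite dimension and uses only the two properties in (3).

**Lemma 1.** *Let $2\le r\le d$ and $\eta>0$. Let $F\ge0$ be an operator on $\mathbb H$ with $\operatorname{rank}F\le M$ and $\operatorname{Tr}F\le d^2$. For uniform $\Pi$, put*
$$
V=\mathbb E\operatorname{Tr}(F_T+\eta)^{-1},\qquad \Delta=\big[(r-2)(2d-r+1)-\eta V\big]_+ .
$$
*Then $\Delta<M$ and*
$$
V\ \ge\ \frac{(d-r+1)^2}{d^2}\cdot\frac{\Delta^2}{D\,(1-\Delta/M)} .
$$

The proof is in Appendix B, and its idea is as follows. In an eigenbasis $(e_i)$ of the state, each parameter $e_ie_j^*$ produces a signal in the $M$-dimensional space of data. Only the part of this signal orthogonal to the other signals can be used to estimate it. The other signals fill a fraction of about $D/M$ of the space, and almost all of them are determined by eigenvectors other than $e_i$ and $e_j$. Given those eigenvectors, $e_ie_j^*$ is still isotropic in a space of dimension about $(d-r)^2$. The design therefore cannot steer its signal away from the others.

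The next lemma passes from expectations to probabilities, and from $F$ to the Fisher information.

**Lemma 2.** *Let $F$ be the frame operator of a measurement $\mathcal M$, let $\Pi$ be uniform, and let $\eta>0$. Then*
$$
\operatorname{Var}Z_\eta(F)\le\frac{4rd^2}{\eta^2D^2},\qquad
\mathbb E\big[Z_\eta(F)-R(\Pi/r\,|\,\mathcal M)\big]_+\le\frac{d\sqrt r}{\eta^2D}.
$$

*Proof of Theorem 1.* Take any sequence of measurements, put $R_*=(1-\alpha)/(1-\beta)$, and fix $0<\eta<1/R_*$. Let $v\le1/\eta$ be a limit point of $\mathbb EZ_\eta(F)$. Lemma 1, with $\min(M,d^2)$ in place of $M$, gives
$$
v\ge(1-\alpha)\frac{(1-\eta v)^2}{1-\beta(1-\eta v)} .
$$
The right side decreases in $v$. Hence either $v\ge R_*$, or
$$
v\ge(1-\alpha)\frac{(1-\eta R_*)^2}{1-\beta(1-\eta R_*)} .
$$
For small enough $\eta$, both cases give $v\ge R_*-\varepsilon/2$. Since $D\ge rd-1$, the two bounds in Lemma 2 tend to zero. Thus $R\ge\mathbb EZ_\eta(F)-o_P(1)$, and the theorem follows. $\square$

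## 4. Mutually unbiased bases

When $d$ is a prime power, in particular for a system of qubits, there are $d+1$ MUBs [12]. Their projections $P_s$ are mutually orthogonal and sum to the identity of $\mathbb H$. For $k\le d+1$ and a small $\gamma>0$, define a random design $\mathcal S_\gamma$ as follows.

1. Select each of the $d+1$ MUBs independently with probability $\kappa=(1-2\gamma)k/(d+1)$. If more than $k$ are selected, keep the first $k$.
2. Rotate all selected bases by the same uniform unitary.
3. Add independent uniform bases until there are $k$ bases in total.

**Theorem 2.** *Assume (4), with $d$ a prime power, $M=kd$, $k\le d+1$ and $\beta>0$. Fix $0<\gamma<(1-\beta)/2$. For every $\varepsilon>0$,*
$$
\sup_{\rho:\ \operatorname{rank}\rho=r}\ \mathbb P\left[R(\rho|\mathcal S_\gamma)\ge\frac{1-\alpha}{1-\beta-2\gamma}+\varepsilon\right]\longrightarrow0 .
$$

Since $\gamma$ is arbitrary, the constant in Theorem 1 is sharp. No condition is placed on the non-zero eigenvalues of $\rho$.

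The proof has three steps. The first controls the bulk of the spectrum. It adapts the moment method for random subsets of incoherent frames [18, 19] to blocks of dimension $d-1$. The limit that appears is Wachter's MANOVA law [20].

**Lemma 3.** *Let $\Omega=\sum_{s=1}^{d+1}\omega_sP_s$, where the $P_s$ come from a complete set of MUBs and the $\omega_s$ are independent Bernoulli$(\kappa)$ variables. Let $\Pi$ be uniform and independent of them. Suppose that $r\to\infty$, $D/d^2\to\alpha$ and $D/(\kappa d^2)\to\beta_0\in(0,1)$. Then, for every $\eta>0$,*
$$
Z_\eta(\Omega/\kappa)\le\frac{1-\alpha}{1-\beta_0}+o_P(1).
$$

This leaves open the possibility of a few very small eigenvalues, which could dominate the MSE. The added uniform bases remove them.

**Lemma 4.** *Assume (4), with $M=kd$, $k\le d+1$ and $\beta>0$. Fix $\gamma\in(0,1)$ and $m>0$. Let $F'\ge0$ and $\Pi$ be random, and suppose that $Z_\eta(F')\le m+o_P(1)$ for every $\eta>0$. Let $F''=\frac dk\sum_{s\le\gamma k}P_s$ come from independent uniform bases, independent of $(F',\Pi)$. Then there is a constant $\lambda>0$ such that $(F'+F'')_T\ge\lambda$ with probability tending to one. Moreover,*
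$$
Z_0(F'+F'')\le m+o_P(1).
$$

The last step deals with the spectrum of the state. As observed in [6], the Fisher information need not concentrate when $\rho$ has small eigenvalues. We avoid this difficulty by bounding its inverse by the covariance of a linear estimator.

**Lemma 5.** *Let $r\to\infty$, and let $\mathcal S$ be a design of $k$ equally weighted bases with a unitarily invariant distribution. Suppose that, for a constant $\lambda>0$, its frame operator satisfies $F_T\ge\lambda$ with probability tending to one. Then*
$$
R(\rho|\mathcal S)\le Z_0(F)+o_P(1),
$$
*with probability bounds that are uniform over states of rank $r$.*

*Proof of Theorem 2.* By unitary invariance, we may keep the MUBs fixed and rotate the state instead. Since $k\to\infty$, with probability tending to one at most $(1-\gamma)k$ MUBs are selected. On this event $F\ge F'+F''$, where $F'=\frac dk\Omega$ and $F''$ is as in Lemma 4.

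We have $d\kappa/k\to1-2\gamma$. Lemma 3 with $\beta_0=\beta/(1-2\gamma)$ therefore gives, for every $\eta>0$,
$$
Z_\eta(F')\le\frac{1-\alpha}{(1-2\gamma)(1-\beta_0)}+o_P(1)=\frac{1-\alpha}{1-\beta-2\gamma}+o_P(1).
$$
Lemmas 4 and 5 complete the proof. $\square$

If general measurements are allowed, the restriction on $d$ can be removed. Choose primes $p\ge d$ with $p/d\to1$. Take the design $\mathcal S_\gamma$ on $\mathbb C^p$ with $k=\lfloor\min(M,d^2)/p\rfloor$, and compress its measurement operators to $\mathbb C^d$. The resulting measurement has at most $M$ outcomes. Its Fisher information is a compression of the one on $\mathbb C^p$, so the trace of the inverse does not increase. The ratio of the two numbers of parameters tends to one. Hence Theorem 1 is sharp in every dimension when $\beta>0$.

## 5. Independent random bases

We now return to the design studied in [5, 6].

**Theorem 3.** *Assume (4), with $M=kd$, $k\le d+1$ and $\beta>0$. Let $\mathcal S$ consist of $k$ independent uniform bases. Then*
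$$
R(\rho|\mathcal S)\le\frac1{1-\beta}+o_P(1),
$$
*with probability bounds that are uniform over states of rank $r$. If the non-zero eigenvalues of $\rho$ are equal, then $R(\rho|\mathcal S)\to1/(1-\beta)$ in probability.*

Here the bulk of the spectrum follows the Marchenko–Pastur law, by a block version of the usual resolvent argument [21].

**Lemma 6.** *Under the assumptions of Theorem 3, for every $\eta>0$, $Z_\eta(F)$ converges in probability to the positive solution $m_\eta$ of*
$$
\eta m+\frac{m}{1+\beta m}=1 .
$$

*Proof of Theorem 3.* As $\eta\downarrow0$, $m_\eta$ increases to $1/(1-\beta)$. For the lower bound we may take $\Pi$ uniform and independent of the design. Lemmas 2 and 6 then give $R\ge m_\eta-o_P(1)$ for every $\eta>0$.

For the upper bound, fix $0<\gamma<1-\beta$ and set aside $\lfloor\gamma k\rfloor$ bases. By Lemma 6, the remaining bases satisfy the hypothesis of Lemma 4 with $m=1/(1-\beta-\gamma)$. Apply Lemmas 4 and 5, and let $\gamma\downarrow0$. $\square$

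Table 1 compares the two constants.

| $r/d$ | number of bases | $\beta$ | best design | independent random bases |
|---|---|---|---|---|
| $\to0$ | $3r$ | $2/3$ | $3$ | $3$ |
| $\to0$ | $22r$ | $1/11$ | $1.1$ | $1.1$ |
| $1/4$ | $d/2$ | $7/8$ | $4.5$ | $8$ |
| $1/2$ | $0.9d$ | $5/6$ | $1.5$ | $6$ |
| $1/2$ | $d$ | $3/4$ | $1$ | $4$ |

*Table 1. Limiting worst-case MSE in units of $D/N$, as $r\to\infty$.*

## 6. Conclusions

For states of known and growing rank, (2) is the exact trade-off between the number of outcomes and the large-sample MSE of non-adaptive tomography. No choice of measurement operators or allocation of copies improves on it. Independent random bases attain it when $r=o(d)$. At proportional rank they are strictly suboptimal, and a design made almost entirely of MUBs attains it.

Several questions remain open. Our argument leaves out two eigenvectors, so it does not give the optimal constant at bounded rank, and in particular for pure states. We have not shown that the added uniform bases in Theorem 2 can be omitted, or that one realisation of the design works for all states at once. Finally, the limit $N\to\infty$ is taken first, and it would be useful to know at which sample size (2) becomes accurate.

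## Appendix A. Standard facts

The letters $C,c$ denote positive absolute constants, and $C_q$ denotes a constant depending only on $q$.

**(A1) Interlacing.** Let $K\ge0$ and $\eta>0$. If $W'\subset W$ has codimension $j$, then
$$
0\le\operatorname{Tr}(K_W+\eta)^{-1}-\operatorname{Tr}(K_{W'}+\eta)^{-1}\le j/\eta .
$$
Adding $K'\ge0$ to $K$ lowers $\operatorname{Tr}(K+\eta)^{-1}$ by at most $\min\{\operatorname{rank}K'/\eta,\ \operatorname{Tr}K'/\eta^2\}$.

**(A2) Haar moments.** For a unit vector $u$ and uniform $\Pi$, the variable $\bar x=\frac dr\,u^*\Pi u$ is a rescaled Beta$(r,d-r)$ variable. It satisfies
$$
\mathbb E\bar x=1,\qquad \operatorname{Var}\bar x\le1/r,\qquad \mathbb E\bar x^q\le q!\,.
$$
Let $H,K$ be Hermitian on $\mathbb C^n$, with $H$ traceless. For a uniform unit vector $u$ and a uniform unitary $U$,
$$
\mathbb E(u^*Ku)^2=\frac{\|K\|_2^2+(\operatorname{Tr}K)^2}{n(n+1)},\qquad
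\mathbb E(u^*Hu)^4\le9\big[\mathbb E(u^*Hu)^2\big]^2,
$$
$$
\mathbb E\big[\operatorname{Tr}(UHU^*K)\big]^2\le\frac{\|H\|_2^2\|K\|_2^2}{n^2-1}.
$$

**(A3) Concentration.** Products of copies of $U(d)$, with the $\ell_2$-sum of the Frobenius metrics, satisfy a logarithmic Sobolev inequality with constant $C/d$ [22]. Consequently, an $L$-Lipschitz function satisfies
$$
\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cdt^2/L^2}.
$$
Smooth functions satisfy the Poincaré inequality $\operatorname{Var}f\le\frac Cd\,\mathbb E\sum_X(\partial_Xf)^2$. Here $\partial_X$ is the derivative along $U\mapsto e^{itX}U$, and $X$ runs over an orthonormal basis of Hermitian matrices in each factor.

**(A4) Matrix moments.** We use the following consequence of the Poincaré inequality, due to Huang and Tropp [23]. If $f$ is a smooth function on $U(d)$ whose values are real matrices, and $q$ is odd, then
$$
\mathbb E\operatorname{Tr}|f-\mathbb Ef|^{2q}\le\frac{C_q}{d^q}\,\mathbb E\Big[\operatorname{Tr}\Big(\sum_X\partial_Xf\,\partial_Xf^{\mathsf T}\Big)^q+\operatorname{Tr}\Big(\sum_X\partial_Xf^{\mathsf T}\partial_Xf\Big)^q\Big].
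$$
To see this, let $h$ be the symmetric dilation of $f(U)-f(U')$, with $U,U'$ independent. Then $\mathbb Eh^q=0$. The Poincaré inequality for the entries of $h^q$ gives
$$
\mathbb E\operatorname{Tr}h^{2q}\le\frac{Cq^2}{d}\,\mathbb E\operatorname{Tr}\Big[h^{2q-2}\sum_X(\partial_Xh)^2\Big].
$$
Hölder's inequality and Jensen's inequality give the claim.

## Appendix B. Proof of Lemma 1

The case $F=0$ is trivial. Extend $F$ complex linearly to the space $\mathbb H_{\mathbb C}$ of all traceless matrices, which does not change the spectra of $F$ or $F_T$. Let $n=\operatorname{rank}F\le M$, and write $F=A^*A$ with $A:\mathbb H_{\mathbb C}\to\mathbb C^n$ surjective. Then $\Sigma=AA^*$ is invertible and $\operatorname{Tr}\Sigma\le d^2$. Define
$$
\tilde A:\mathbb H_{\mathbb C}\to\mathbb C^n\oplus\mathbb H_{\mathbb C},\qquad \tilde AY=(AY,\sqrt\eta\,Y),
$$
so that $\tilde A^*\tilde A=F+\eta$.

***The dual basis.*** Let $e_1,\dots,e_d$ be a uniform orthonormal basis, with $\Pi=\sum_{i\le r}e_ie_i^*$. For $S\subset[r]$, put
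$$
J_S=\{(i,j):\ i\ne j,\ \{i,j\}\cap S\neq\emptyset\},\qquad L_S=\operatorname{span}\{e_ie_j^*:(i,j)\in J_S\}.
$$
The space $L_S$ has dimension $|S|(2d-|S|-1)$ and lies in the complexification of $T$. It depends only on $(e_i)_{i\in S}$. Indeed, it consists of the matrices $Y$ with $e_i^*Ye_i=0$ for $i\in S$ whose compression to the orthogonal complement of these vectors is zero.

Let $\mathsf P_S$ be the orthogonal projection onto $\tilde AL_S$, and write $J=J_{[r]}$. The vectors $x_{ij}=\tilde A(e_ie_j^*)$, for $(i,j)\in J$, form a basis of $\tilde AL_{[r]}$. Let $(\xi_{ij})$ be the dual basis of this space. Its Gram matrix is the inverse of that of $(x_{ij})$. Hence, by (A1),
$$
\mathsf P_{[r]}=\sum_Jx_{ij}\xi_{ij}^*,\qquad
\mathbb E\sum_J\|\xi_{ij}\|^2=\mathbb E\operatorname{Tr}(F_{L_{[r]}}+\eta)^{-1}\le V. \tag{B.1}
$$

Let $Q$ be the compression of $\mathbb E\mathsf P_{[r]}$ to $\mathbb C^n$. Let $Q_-$ be the compression of $\mathbb E\mathsf P_S$ for $|S|=r-2$. By exchangeability, $Q_-$ does not depend on the choice of $S$.

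If $A_S$ is the restriction of $A$ to $L_S$, the compression of $\mathsf P_S$ is $A_S(A_S^*A_S+\eta)^{-1}A_S^*$. Its norm is at most $\|A\|^2/(\|A\|^2+\eta)$, and its trace is $\dim L_S-\eta\operatorname{Tr}(F_{L_S}+\eta)^{-1}$. Therefore
$$
0\le Q_-\le Q,\qquad Q_-<1,\qquad \Delta\le\operatorname{Tr}Q_-<n . \tag{B.2}
$$

***Leaving out two eigenvectors.*** Let $B$ be a deterministic operator on $\mathbb C^n$, extended by zero on $\mathbb H_{\mathbb C}$. For each $(i,j)\in J$, choose a set $S=S(i,j)\subset[r]\setminus\{i,j\}$ of size $r-2$. Since $(i,j)\notin J_S$, duality gives $\mathsf P_S\xi_{ij}=0$. By (B.1),
$$
\operatorname{Tr}(BQ)=\sum_J\mathbb E\langle\xi_{ij},Bx_{ij}\rangle=\sum_J\mathbb E\langle\xi_{ij},(1-\mathsf P_{S(i,j)})Bx_{ij}\rangle. \tag{B.3}
$$

Condition on $(e_l)_{l\in S}$. This fixes $\mathsf P_S$, while $(e_i,e_j)$ is a uniform orthonormal pair in a space of dimension $d-r+2$. The unitary group of that space acts irreducibly on its traceless matrices. By Schur's lemma, the conditional second moment operator of the unit vector $e_ie_j^*\in\mathbb H_{\mathbb C}$ is a projection divided by $(d-r+2)^2-1$. It is therefore at most $(d-r+1)^{-2}$ times the identity. Averaging over the conditioning, we get
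$$
\mathbb E\|(1-\mathsf P_S)Bx_{ij}\|^2\le\frac{\operatorname{Tr}[(1-Q_-)B\Sigma B^*]}{(d-r+1)^2}.
$$
Apply the Cauchy–Schwarz inequality to (B.3), and use (B.1) and $|J|\le D$:
$$
|\operatorname{Tr}(BQ)|^2\le\frac{VD}{(d-r+1)^2}\operatorname{Tr}[(1-Q_-)B\Sigma B^*]. \tag{B.4}
$$

***The choice of $B$.*** Take $B=(1-Q_-)^{-1}Q\Sigma^{-1}$. Both traces in (B.4) then equal
$$
z=\big\|\Sigma^{-1/2}Q(1-Q_-)^{-1/2}\big\|_2^2 ,
$$
so $z\le VD/(d-r+1)^2$. On the other hand,
$$
\sqrt{z\operatorname{Tr}\Sigma}\ \ge\ \operatorname{Tr}\big[Q(1-Q_-)^{-1/2}\big]\ \ge\ \operatorname{Tr}\big[Q_-(1-Q_-)^{-1/2}\big]\ \ge\ \frac{\operatorname{Tr}Q_-}{\sqrt{1-\operatorname{Tr}Q_-/n}}\ \ge\ \frac{\Delta}{\sqrt{1-\Delta/M}} .
$$
The first step is the Cauchy–Schwarz inequality. The second and fourth use (B.2). The third is Jensen's inequality for the convex function $x/\sqrt{1-x}$, applied to the $n$ eigenvalues of $Q_-$. Combining the two bounds on $z$ with $\operatorname{Tr}\Sigma\le d^2$ proves the lemma. $\square$

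## Appendix C. Proof of Lemma 2

***The variance.*** Realise $\Pi$ as the projection onto the span of $r$ independent uniform vectors. Removing one vector replaces $T$ by a subspace of codimension at most $2d$. By (A1), this changes $\operatorname{Tr}(F_T+\eta)^{-1}$ by at most $2d/\eta$. The Efron–Stein inequality gives the first bound. This argument applies to any $F\ge0$.

***The weights.*** Let $\rho=\Pi/r$ and $x_o=dp_o/t_o$. We have
$$
\|\Theta E_o\|_2^2\le2\|\Pi E_o\|_2^2\le2t_o\operatorname{Tr}(\Pi E_o)=2rt_op_o . \tag{C.1}
$$
The Fisher information satisfies $I\le F_T+K$, where
$$
K=\sum_{o:\,p_o>0}\Big[\frac1{p_o}-\frac d{t_o}\Big]_+|\Theta E_o\rangle\langle\Theta E_o| .
$$
By (C.1), $\operatorname{Tr}K\le2r\sum_ot_o[1-x_o]_+$.

Each $x_o$ is a convex combination of variables of the form $\bar x$ in (A2), so it has mean one and variance at most $1/r$. Hence $\mathbb E[1-x_o]_+\le1/(2\sqrt r)$ and $\mathbb E\operatorname{Tr}K\le d\sqrt r$. Finally, (A1) gives
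$$
DR\ge\operatorname{Tr}(F_T+K+\eta)^{-1}\ge DZ_\eta(F)-\operatorname{Tr}K/\eta^2,
$$
which proves the second bound. $\square$

## Appendix D. Proof of Lemma 3

Put $a=D/(d^2-1)$ and $b=a/\kappa$, so that $a\to\alpha$ and $b\to\beta_0\ge\alpha$. The hypotheses imply that $\kappa$ is of order $r/d$. By Schur's lemma, $\mathbb E\Theta=a$ on $\mathbb H$.

***Bounds on the blocks.*** We first show that, for all $s,t$ and every integer $m\ge1$,
$$
\mathbb E\operatorname{Tr}|P_s(\Theta-a)P_t|^m\le C_m\,d\,(r/d^2)^{m/2}. \tag{D.1}
$$
The operator has rank at most $d$. By Hölder's inequality, it suffices to treat $m=2q$ with $q$ odd.

Let $(u_i)$ and $(v_j)$ be the bases $s$ and $t$, which may coincide. Put
$$
f_{ij}=|u_i^*\Pi^\perp v_j|^2,\qquad y_i=u_i^*\Pi u_i,\qquad y'_j=v_j^*\Pi v_j .
$$
We have $\Theta H=H-\Pi^\perp H\Pi^\perp-\Pi\operatorname{Tr}(\Pi H)/r$. Thus $-P_s(\Theta-a)P_t$ is the sum of a compression of the matrix $f-\mathbb Ef$ and of $g-\mathbb Eg$, where $g=P_s|\Pi\rangle\langle\Pi|P_t/r$.

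For $h\in\mathbb R^d$, let $H=\sum_ih_iu_iu_i^*$ and $Y_j=H\Pi^\perp v_jv_j^*$. Then $(h^{\mathsf T}f)_j=v_j^*\Pi^\perp H\Pi^\perp v_j$. Since $\partial_X\Pi=i[X,\Pi]$,
$$
\partial_X(h^{\mathsf T}f)_j=-2\operatorname{Re}\,i\operatorname{Tr}(X[\Pi,Y_j]).
$$
Summing over $X$ and $j$ gives
$$
\begin{aligned}
\sum_X\|h^{\mathsf T}\partial_Xf\|^2&\le4\sum_j\|[\Pi,Y_j]\|_2^2\\
&\le4\sum_j\Big(\|\Pi H\Pi^\perp v_j\|^2+y_j'\|H\Pi^\perp v_j\|^2\Big)\\
&\le4\sum_ih_i^2\Big(y_i+\sum_jf_{ij}y'_j\Big).
\end{aligned}
$$
In other words, $\sum_X\partial_Xf\,\partial_Xf^{\mathsf T}\le4\operatorname{Diag}(y+fy')$. The row and column sums of $f$ are at most one, so $\|fy'\|_q\le\|y'\|_q$. By (A2),
$$
\mathbb E\operatorname{Tr}\Big(\sum_X\partial_Xf\,\partial_Xf^{\mathsf T}\Big)^q\le C_q\,d\,(r/d)^q .
$$
The same holds for $f^{\mathsf T}$. Now (A4) gives $\mathbb E\operatorname{Tr}|f-\mathbb Ef|^{2q}\le C_qd(r/d^2)^q$.

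For the other term, note that $\sum_X(\partial_Xy_i)^2\le2y_i$. The scalar case of (A4) shows that each fixed $L^p$ norm of $y_i-r/d$ is $O(\sqrt r/d)$. Since $\|P_s\Pi\|_2^2=\sum_i(y_i-r/d)^2$, each fixed $L^p$ norm of
$$
\|g\|=\|P_s\Pi\|_2\|P_t\Pi\|_2/r
$$
is $O(1/d)$. As $g$ has rank at most one, (D.1) follows.

***Alternating moments.*** Expanding $\Omega-\kappa=\sum_s(\omega_s-\kappa)P_s$ gives
$$
\mathbb E\operatorname{Tr}[(\Theta-a)(\Omega-\kappa)]^m=\sum_{s_1,\dots,s_m}\mathbb E\prod_i(\omega_{s_i}-\kappa)\cdot\mathbb E\operatorname{Tr}\prod_iP_{s_i}(\Theta-a)P_{s_{i+1}},
$$
with $s_{m+1}=s_1$. A term vanishes unless every index occurs at least twice. There are at most $C_m(d+1)^j$ remaining terms with $j\le m/2$ distinct indices. In each of them, the first expectation is at most $\kappa^j$ in modulus. The second is at most $C_md(r/d^2)^{m/2}$ in modulus, by (D.1) and Hölder's inequality. Since $\kappa(d+1)$ is of order $r$, we obtain, for each fixed $m$,
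$$
\frac1{D\kappa^m}\,\mathbb E\operatorname{Tr}[(\Theta-a)(\Omega-\kappa)]^m=O(1/r). \tag{D.2}
$$

***An identity for two projections.*** Let $n=\operatorname{rank}\Omega$ and $\chi(v)=(1+(1-a)v)(1+(b-a)v)$. Then
$$
\det\Big[1-\frac v\kappa(\Theta-a)(\Omega-\kappa)\Big]=(1-av)^{d^2-1-n-D}\,(1+(b-a)v)^{n-D}\,\det\Big[\chi(v)-\frac v\kappa\Omega_T\Big]. \tag{D.3}
$$
Two projections decompose into common irreducible blocks of dimension one or two [24]. Both sides of (D.3) are multiplicative over these blocks, if $d^2-1$, $n$ and $D$ are read as the dimension and the two ranks, with $a,b,\kappa$ held fixed.

On a two-dimensional block, both projections have rank one. Write $\operatorname{Tr}(\Theta\Omega)=\kappa x$. Then $(\Theta-a)(\Omega-\kappa)/\kappa$ has trace $x-1-b+2a$ and determinant $(1-a)(b-a)$, so both sides equal $\chi(v)-vx$.

On the one-dimensional blocks $(\Theta,\Omega)=(0,0),(0,1),(1,0),(1,1)$, both sides equal, respectively,
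$$
1-av,\qquad1+(b-a)v,\qquad1+(1-a)v,\qquad1-(1-a)(\kappa^{-1}-1)v .
$$
This proves (D.3).

***The limiting distribution.*** Let $\mu_d$ be the expected eigenvalue distribution of $\Omega_T/\kappa$. Take logarithms of (D.3) as power series in $v$, divide by $D$, and take expectations. We have $d^2-1=D/a$ and $\mathbb En=D/b$. By (D.2), coefficient by coefficient,
$$
\int\log(\chi(v)-vx)\,d\mu_d(x)=\Psi(v)+O(1/r), \tag{D.4}
$$
where
$$
\Psi(v)=-\Big(\frac1a-\frac1b-1\Big)\log(1-av)-\Big(\frac1b-1\Big)\log(1+(b-a)v).
$$
The coefficient of $v^m$ on the left of (D.4) is $-\frac1m\int x^md\mu_d$ plus a combination of lower moments, with coefficients polynomial in $a$ and $b$. By induction, all moments of $\mu_d$ converge.

From now on, $\chi$ and $\Psi$ are evaluated at $(a,b)=(\alpha,\beta_0)$, with $a^{-1}\log(1-av)$ read as $-v$ if $\alpha=0$. The limiting moments $c_m$ satisfy
$$
\sum_{m\ge1}\frac{c_m}m\Big(\frac v{\chi(v)}\Big)^m=\log\chi(v)-\Psi(v)
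$$
as formal series. The right side is analytic near zero, and $v\mapsto v/\chi(v)$ is invertible there. Hence the $c_m$ grow at most exponentially. It follows that $\mu_d$ converges weakly to a compactly supported distribution $\mu$ on $[0,\infty)$, and that
$$
\int\log(\chi(v)-vx)\,d\mu(x)=\Psi(v)
$$
for small $v$.

Put $v_0=-1/(1-\alpha)$. Since $\beta_0<1$, we have $\chi>0$ on $(v_0,0)$, and both sides are analytic on this interval. The identity therefore holds throughout it. Differentiating, with $\zeta(v)=\chi(v)/v<0$, gives
$$
\frac1v-\zeta'(v)\int\frac{d\mu(x)}{x-\zeta(v)}=\Psi'(v).
$$
Direct calculation gives
$$
\zeta(v_0)=0,\qquad\zeta'(v_0)=-(1-\alpha)(1-\beta_0),\qquad\Psi'(v_0)=-\alpha(1-\alpha).
$$
Letting $v\downarrow v_0$ and using monotone convergence, we find
$$
\int\frac{d\mu(x)}x=\frac{1-\alpha}{1-\beta_0}.
$$
In particular, $\lim\mathbb EZ_\eta(\Omega/\kappa)=\int(x+\eta)^{-1}d\mu(x)\le(1-\alpha)/(1-\beta_0)$.

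***Concentration.*** By (A1), changing one $\omega_s$ changes $DZ_\eta$ by at most $d/\eta$. The Efron–Stein inequality, applied to the $\omega_s$ and to the $r$ vectors of Appendix C, gives
$$
\operatorname{Var}Z_\eta(\Omega/\kappa)\le\frac{(4r+\kappa(d+1))\,d^2}{\eta^2D^2}\longrightarrow0 .\qquad\square
$$

## Appendix E. Proof of Lemma 4

We use the net argument from Milman's proof of Dvoretzky's theorem. Let $l=\lfloor\gamma k\rfloor$, so that $ld/D\to\gamma/\beta>0$. The $l$ uniform bases define a seminorm on $\mathbb H$,
$$
\nu(H)=\frac1l\sum_{s\le l}\sum_o|u_{so}^*Hu_{so}| .
$$
By the Cauchy–Schwarz inequality, $\langle H,F''H\rangle\ge\frac lk\,\nu(H)^2$.

***A single direction.*** Fix $H$ with $\|H\|_2=1$. By (A2) and the inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$, we have $1/5\le\mathbb E\nu(H)\le1$. For unitaries $U,U'$ with columns $u_o,u'_o$,
$$
\sum_o|u_o^*Hu_o-u_o'^*Hu'_o|\le\sum_o\|u_o-u_o'\|\,(\|Hu_o\|+\|Hu'_o\|)\le2\|U-U'\|_2 .
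$$
So $\nu(H)$ is a $2/\sqrt l$-Lipschitz function of the bases, and (A3) gives
$$
\mathbb P\big(|\nu(H)-\mathbb E\nu(H)|>t\big)\le2e^{-cldt^2}. \tag{E.1}
$$

***Two nets.*** Condition on $(F',\Pi)$. The unit sphere of $T$ has a $1/2$-net of size at most $5^D$. By (E.1), there is a constant $L\ge1$ such that $\nu\le L\|\cdot\|_2$ on $T$, with probability tending to one.

Next, let $W\subset T$ be a subspace determined by $(F',\Pi)$, with $\dim W\le\delta D$. Its unit sphere has a $1/(20L)$-net of size at most $(41L)^{\delta D}$. Choose the constant $\delta>0$ small enough that (E.1), with $t=1/20$, allows a union bound over this net. Then $\nu\ge\|\cdot\|_2/10$ on $W$, with probability tending to one.

***The smallest eigenvalue.*** Let $\theta=\delta/(4m)$, and let $W$ be spanned by the eigenvectors of $F'_T$ with eigenvalue at most $\theta$. With probability tending to one,
$$
\dim W\le2\theta DZ_\theta(F')\le\delta D.
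$$
Write a unit vector of $T$ as $H=H_1+H_2$, with $H_1\in W$ and $H_2\perp W$. If $\|H_2\|_2\ge1/(40L)$, then $\langle H,F'H\rangle\ge\theta/(40L)^2$. Otherwise $\|H_1\|_2\ge1/2$, so
$$
\nu(H)\ge\frac1{20}-\frac1{40}=\frac1{40},\qquad \langle H,F''H\rangle\ge\frac{l}{1600k}.
$$
Hence $(F'+F'')_T\ge\lambda$ for a constant $\lambda>0$. On this event,
$$
Z_0(F'+F'')\le(1+\eta/\lambda)\,Z_\eta(F'+F'')\le(1+\eta/\lambda)\,Z_\eta(F').
$$
Since $\eta>0$ is arbitrary, the lemma follows. $\square$

## Appendix F. Proof of Lemma 5

By unitary invariance, we may replace $\rho$ by an independent uniform rotation of itself. Let $o$ now run over all $kd$ basis vectors $u_o$, and put
$$
x_o=d\,u_o^*\rho u_o,\qquad \bar x_o=\frac dr\,u_o^*\Pi u_o .
$$
Almost surely, every $x_o$ is positive. Define $A:T\to\mathbb R^{kd}$ by $(AH)_o=\sqrt{d/k}\;u_o^*Hu_o$. Then $F_T=A^{\mathsf T}A$ and $I=A^{\mathsf T}\operatorname{Diag}(x)^{-1}A$.

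All expectations below are restricted to the event $F_T\ge\lambda$, which depends only on $\Pi$ and the design. On this event, $F_T^{-1}A^{\mathsf T}$ is a left inverse of $A$. The Gauss–Markov inequality gives
$$
\operatorname{Tr}I^{-1}\le\sum_oc_ox_o,\qquad c_o=\frac dk\big\|F_T^{-1}\Theta(u_ou_o^*)\big\|_2^2 .
$$
We have $\sum_oc_o=DZ_0(F)$. As in (C.1), $c_o\le2r\bar x_o/(k\lambda^2)$. Therefore
$$
\operatorname{Tr}I^{-1}-DZ_0(F)\le\sum_oc_o(\bar x_o-1)+\operatorname{Tr}[(\rho-\Pi/r)K],\qquad K=d\sum_oc_ou_ou_o^* . \tag{F.1}
$$
By (A2), the expected modulus of the first term on the right is at most
$$
2rd\lambda^{-2}\,\mathbb E\big[\bar x|\bar x-1|\big]\le Cd\sqrt r/\lambda^2.
$$

For the second term, condition on $\Pi$ and the design. This fixes $K$, while the eigenbasis of $\rho$ is uniform in the range of $\Pi$. By (A2), the conditional second moment is at most $\operatorname{Tr}(\Pi K^2)/(r^2-1)$. Write $K=\sum_sK_s$ as a sum over the bases. Since $K^2\le k\sum_sK_s^2$,
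$$
\mathbb E\operatorname{Tr}(\Pi K^2)\le kd^2\,\mathbb E\sum_oc_o^2\,\frac rd\,\bar x_o\le\frac{4r^3d^2}{\lambda^4}\,\mathbb E\bar x^3\le\frac{24r^3d^2}{\lambda^4}.
$$
Both terms on the right of (F.1) thus have expected modulus $O(d\sqrt r)=o(D)$, with constants that do not depend on $\rho$. $\square$

## Appendix G. Proof of Lemma 6

Let $\mathcal R=(F_T+\eta)^{-1}$, and let $\mathcal R_s$ be the same resolvent with the term of basis $s$ removed. Extend both by zero on the orthogonal complement of $T$. Let $(u_i)$ be basis $s$, and define the positive $d\times d$ matrix
$$
(Y_s)_{ij}=\frac dk\,\langle u_iu_i^*,\mathcal R_s(u_ju_j^*)\rangle .
$$
With $\phi(y)=y/(1+y)$, the Woodbury identity gives $\frac dk\operatorname{Tr}(P_s\mathcal R)=\operatorname{Tr}\phi(Y_s)$. Summing over $s$,
$$
D-\eta\operatorname{Tr}\mathcal R=\sum_s\operatorname{Tr}\phi(Y_s). \tag{G.1}
$$

Condition on the other bases, and put $K=\mathcal R_s(u_1u_1^*)$. By (A2),
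$$
\bar y_s:=\mathbb E(Y_s)_{11}=\frac{\operatorname{Tr}\mathcal R_s}{k(d+1)},\qquad
\mathbb E\|K\|_2^2=\frac{\operatorname{Tr}\mathcal R_s^2}{d(d+1)}\le\frac{D}{\eta^2d^2}.
$$
The squared gradient of $(Y_s)_{11}$ is $4(d/k)^2\|[u_1u_1^*,K]\|_2^2$. The Poincaré inequality therefore gives
$$
\operatorname{Var}(Y_s)_{11}\le\frac Cd\,\frac{d^2}{k^2}\,\mathbb E\|K\|_2^2 .
$$
Given $u_1$, the vector $u_2$ is uniform in $u_1^\perp$. The compression of $K$ to $u_1^\perp$ has trace $-u_1^*Ku_1$, so (A2) gives
$$
\mathbb E(Y_s)_{12}^2\le\frac{d^2}{k^2}\,\frac{\mathbb E\|K\|_2^2}{d(d-1)} .
$$
Summing over the entries, we get $\mathbb E\|Y_s-\bar y_s\|_2^2\le CD/(k\eta)^2=O(d/k)$. Since $\phi$ is 1-Lipschitz on $[0,\infty)$,
$$
\mathbb E\big|\operatorname{Tr}\phi(Y_s)-d\,\phi(\bar y_s)\big|\le\sqrt d\;\mathbb E\|Y_s-\bar y_s\|_2=O(d/\sqrt k).
$$

By (A1), $|\operatorname{Tr}\mathcal R_s-\operatorname{Tr}\mathcal R|\le d/\eta$. Hence $\bar y_s=\beta Z_\eta(F)+o(1)$, uniformly in $s$. Dividing (G.1) by $D$ now gives
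$$
1-\eta Z_\eta(F)=\frac{Z_\eta(F)}{1+\beta Z_\eta(F)}+o_P(1).
$$
The function $m\mapsto\eta m+m/(1+\beta m)$ has slope at least $\eta$ on $[0,\infty)$, so $Z_\eta(F)\to m_\eta$ in probability. $\square$
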